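\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\begin{document}

\title{A Short Proof That Max-Distance Network Creation Equilibria Are Trees for $\alpha>15$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Max-Distance Tree Equilibria}
\institute{}
\maketitle

\begin{abstract}
We revisit the pure Nash equilibria of the max-distance network creation game. In this game each of $n$ vertices buys incident edges at price $\alpha$, and pays in addition its largest distance to another vertex. Wang proved that all equilibrium graphs are trees when $\alpha>19$, by combining an analysis of min cycles with two estimates on the average degree of a biconnected component. We give a short, self-contained proof, valid for all $\alpha>15$. It uses neither min cycles nor biconnected components. Instead, it fixes one shortest path tree and examines eight consecutive vertices above each non-tree edge. As a consequence, the price of anarchy is less than $3$ for $\alpha>15$.
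\end{abstract}

\section{Introduction}

When the links of a network are paid for by its users, each user weighs the price of a link against the shorter routes that it provides. The network creation game of Fabrikant et al.~\cite{fabrikant} models this trade-off. The agents are the vertices of a graph, an edge costs its buyer $\alpha$, and every agent also pays the sum of its distances to the others. In the max-distance game of Demaine et al.~\cite{demaine}, the sum is replaced by the maximum.

A central question for both games is how large $\alpha$ must be to exclude cycles from all equilibria. One reason to ask is that a tree equilibrium costs at most a constant times the social optimum~\cite{fabrikant,mihalak}. For the max-distance game, Mihal\'ak and Schlegel~\cite{mihalak} showed that $\alpha>129$ suffices, and Wang~\cite{wang} lowered this to $\alpha>19$. To our knowledge, Wang's bound is the best one published; it is recorded as the state of the art in~\cite{schlegel}.

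The contribution of this paper is a simpler proof of Wang's theorem. It also covers a larger range: for $\alpha>15$, the graph of every pure Nash equilibrium is a tree (Theorem~\ref{main}). Wang's bound of $3$ on the price of anarchy extends to the same range (Corollary~\ref{poa}).

The proof in~\cite{wang} passes through eleven lemmas. Most of them serve to bound the length of \emph{every} path of degree-two vertices in a biconnected component, and to turn that bound into a lower bound on the average degree. Our observation is that it suffices to treat the tree paths directly above the buyers of non-tree edges. On these paths, the ownership of the edges, the usage costs and the heights of the attached trees can all be read from the shortest path tree. This removes the theory of min cycles and the girth bound $2\alpha-1$ derived from it. It also removes the decomposition of a component into stars, since the only count left is the handshake lemma.

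\section{Related Work}

For the sum-distance game, the tree conjecture in its revised form asserts that all equilibria are trees when $\alpha>n$. Mihal\'ak and Schlegel~\cite{mihalak} obtained the first linear threshold, $273n$, by estimating average degrees of biconnected components. After further improvements, Bil\`o and Lenzner~\cite{bilo} reached $4n-13$ using min cycles, that is, cycles that contain a shortest path between any two of their vertices. Dippel and Vetta~\cite{dippel} reached $2n$.

For the max-distance game, the price of anarchy is $2^{O(\sqrt{\log n})}$ for every $\alpha$~\cite{demaine,mihalak}. Schlegel~\cite{schlegel} recently showed that it is unbounded at $\alpha=1$, so a constant bound requires some restriction on $\alpha$.

The strategy changes that we use come from earlier work. Our Lemma~\ref{rewire} is the first lemma of Wang~\cite{wang} with a slack term added. The disjoint ancestor sets of Lemma~\ref{directed}, the swap of Lemma~\ref{swap}, and the confinement of usage costs to three consecutive values in Lemma~\ref{two} also appear in~\cite{wang}, which builds on~\cite{mihalak}. The plan of our proof is closest to that of Dippel and Vetta~\cite{dippel} for the sum-distance game. They use detours through a non-tree edge, as in Lemma~\ref{detour}, to determine who buys the tree edges above it, and they finish by charging excess degree to non-tree edges. Their argument still relies on min cycles. What we add is that, in the max-distance game, all these steps can be carried out on the same eight vertices, with no other structural input. No result from these papers is assumed below.

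\section{Game Model}

Let $V$ be a set of $n\ge2$ agents and let $\alpha>0$. A strategy of $v\in V$ is a set $s_v\subseteq V\setminus\{v\}$, and we say that $v$ \emph{buys} the edge $(v,w)$ for each $w\in s_v$. The bought edges form an undirected simple graph $G$ on $V$. The cost of $v$ is
\[
\alpha|s_v|+D_G(v),\qquad\text{where } D_G(v)=\max_{y\in V}d_G(v,y)
\]
is its \emph{usage cost} and $d_G$ is the distance in $G$, infinite between different components. We omit the subscript for the graph $G$ itself, and write $G-v$ for $G$ with the vertex $v$ deleted.

We call $G$, together with the strategies that produce it, an \emph{equilibrium graph} if no agent can strictly lower its cost by changing its own strategy. Such a graph is connected, and each of its edges has exactly one buyer. The \emph{social cost} is the sum of the agents' costs. The \emph{price of anarchy} is the largest social cost of an equilibrium divided by the smallest social cost of any strategy profile.

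\section{Equilibrium Graphs}

Throughout this section, $\alpha>15$ and $G$ is an equilibrium graph. Fix a vertex $r$ of minimum usage cost $R=D(r)$ and a shortest path tree $T$ rooted at $r$. Let $h(v)=d(r,v)$ be the depth of $v$. Thus
\[
h(v)\le R\le D(v)\qquad\text{for every vertex } v.
\]
Given a non-tree edge $e$, we write $u_0$ for its buyer, $u_{-1}$ for its other endpoint, and $u_0,u_1,u_2,\dots$ for the path in $T$ from $u_0$ to $r$ (Figure~\ref{fig}). Note that $h(u_{-1})\le h(u_0)+1$.

We first show that different non-tree edges have disjoint sets $\{u_0,\dots,u_7\}$ (Subsection~\ref{nontree}). We then find two branch vertices in each of these sets (Subsection~\ref{branch}), which is more than the number of edges allows (Subsection~\ref{trees}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1cm,>=stealth,
  vtx/.style={circle,draw,inner sep=0pt,minimum size=.6cm,font=\scriptsize}]
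\node[vtx] (r) at (-1.4,0) {$r$};
\foreach \j in {0,...,8} {\node[vtx] (u\j) at (8-\j,0) {$u_{\j}$};}
\node[vtx] (z) at (9.3,0) {$u_{-1}$};
\foreach \a/\b in {8/7,7/6,6/5,5/4,4/3,3/2,2/1,1/0} {\draw[->] (u\a)--(u\b);}
\draw[->,very thick] (u0)--node[above]{$e$}(z);
\draw[dashed] (r)--(u8);
\draw[dashed] (r) to[bend right=20] (z);
\draw[->,dotted,thick] (u6) to[bend left=45] (u3);
\end{tikzpicture}
\caption{The path above a non-tree edge $e$. Dashed lines are paths in $T$, and arrows point away from the buyer (Lemma~\ref{directed}). The dotted edge replaces $(u_6,u_5)$ in the case $j=5$ of Lemma~\ref{swap}.}
\label{fig}
\end{figure}

\subsection{Non-tree Edges in the Equilibrium Graph}
\label{nontree}

We begin with the effect of trading several edges for one.

\begin{lemma}
\label{rewire}
Let $v\ne b$ be vertices and let $\delta\ge0$. Suppose that $v$ buys $k\ge1$ distinct edges $(v,w_1),\dots,(v,w_k)$, and that $d_{G-v}(b,w_i)\le d(b,v)+1+\delta$ for each $i$. Then
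\[
D(v)+(k-1)\alpha\le D(b)+1+\delta .
\]
\end{lemma}

\begin{proof}
Let $v$ drop these $k$ edges and buy $(v,b)$. This saves at least $(k-1)\alpha$, so it suffices to show that $v$ can now reach every $y\ne v$ within $D(b)+1+\delta$ steps. Let $Q$ be a shortest path from $b$ to $y$ in $G$; its length $|Q|$ is at most $D(b)$.

If $Q$ avoids $v$, take $(v,b)$ and then $Q$. If $Q$ leaves $v$ by an edge that was not dropped, follow $Q$ from $v$ onwards. If $Q$ leaves $v$ by $(v,w_i)$, take $(v,b)$, then a shortest path to $w_i$ in $G-v$, and then the rest of $Q$. This last route has length at most $1+|Q|+\delta$. \qed
\end{proof}

Each non-tree edge supplies detours of the kind that Lemma~\ref{rewire} requires.

\begin{lemma}
\label{detour}
For every non-tree edge $e$ we have $h(u_0)\ge16$, and
\[
d_{G-u_j}(r,u_{j-1})\le h(u_j)+1+2j\qquad\text{for }0\le j\le7 .
\]
\end{lemma}

\begin{proof}
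Dropping $e$ must raise the usage cost of $u_0$ by at least $\alpha$. Since $T$ survives, the new usage cost is at most $h(u_0)+R\le h(u_0)+D(u_0)$. Hence $h(u_0)\ge\alpha>15$.

Let $P$ be the path in $T$ from $r$ to $u_{-1}$. If $P$ contained $u_j$, then $T$ would join $u_0$ to $u_{-1}$ through $u_j$ in at most $j+(j+1)$ steps. Dropping $e$ would then raise every distance by at most $2j<\alpha$, which is impossible. So $P$, followed by the $j$ vertices $u_0,\dots,u_{j-1}$, is a walk from $r$ to $u_{j-1}$ in $G-u_j$. Its length is at most $h(u_0)+1+j=h(u_j)+1+2j$. \qed
\end{proof}

\begin{lemma}
\label{directed}
For every non-tree edge $e$ and $0\le j\le8$, the vertex $u_j$ buys $(u_j,u_{j-1})$. The sets $A(e)=\{u_0,\dots,u_7\}$ of different non-tree edges are disjoint.
\end{lemma}

\begin{proof}
Call an edge $(v,w)$ bought by $v\ne r$ \emph{spare} if $d_{G-v}(r,w)\le h(v)+15$. No vertex $v$ buys two spare edges, since Lemma~\ref{rewire} with $b=r$, $k=2$ and $\delta=14$ would give $D(v)+\alpha\le R+15$.

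By definition, $u_0$ buys $(u_0,u_{-1})$. Suppose that $u_j$ buys $(u_j,u_{j-1})$, where $j\le7$. This edge is spare by Lemma~\ref{detour}. The edge from $u_j$ to its parent would also be spare if $u_j$ bought it, so its buyer is $u_{j+1}$. The first claim follows by induction.

Now start at any vertex of $A(e)$, and repeatedly follow the unique spare edge bought by the current vertex. This walk descends $T$ to $u_0$, and the first non-tree edge that it crosses is $e$. Thus the starting vertex determines $e$. \qed
\end{proof}

\subsection{Lower Bound on the Number of Branch Vertices}
\label{branch}

Suppose that $G\ne T$. Let $K$ be the subgraph formed by the non-tree edges and by the paths in $T$ from $r$ to their endpoints. A \emph{branch vertex} is a vertex of degree at least $3$ in $K$.

Every edge outside $K$ is a tree edge with no endpoint of a non-tree edge below it. Hence $G$ consists of $K$ with pendant subtrees of $T$ attached, and a path that leaves $K$ can only descend $T$ from then on.

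\begin{lemma}
\label{swap}
Let $e$ be a non-tree edge and let $1\le j\le7$. If neither $u_j$ nor $u_{j-1}$ is a branch vertex, then $D(u_{j+1})<D(u_j)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{directed}, $u_{j+1}$ can replace its edge to $u_j$ by an edge to $u_{j-2}$. In equilibrium this cannot lower its usage cost. It therefore suffices to show that, after the swap, $u_{j+1}$ reaches every vertex $y$ in fewer than $D(u_j)$ steps. Let $Q$ be a shortest path from $u_j$ to $y$ in $G$.

If $Q$ begins with $u_j,u_{j+1}$, omit its first edge. If $Q$ begins with $u_j,u_{j-1},u_{j-2}$, replace its first two edges by the new one. Both routes have length $|Q|-1<D(u_j)$.

Otherwise, since $u_j$ and $u_{j-1}$ have degree $2$ in $K$, the path $Q$ ends or leaves $K$ at one of these two vertices. So all of $Q$ descends $T$. By Lemma~\ref{detour} we have $h(u_j)\ge9$, and hence $|Q|=h(y)-h(u_j)\le R-9$. The walk $u_{j+1},u_{j-2},u_{j-1},u_j$ followed by $Q$ has length at most $R-6<D(u_j)$. \qed
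\end{proof}

\begin{lemma}
\label{two}
For every non-tree edge $e$, the set $A(e)$ contains at least two branch vertices.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{rewire} twice with $k=1$ and $\delta=0$. First take $v=u_0$, $w_1=u_{-1}$ and $b=r$, which Lemma~\ref{detour} permits. This gives $D(u_0)\le R+1$. Next, for $1\le j\le7$, take $v=u_j$, $w_1=u_{j-1}$ and $b=u_0$. Here $u_j$ buys the edge by Lemma~\ref{directed}, and $d_{G-u_j}(u_0,u_{j-1})\le j-1<d(u_0,u_j)$. Therefore
\begin{equation}
\label{window}
D(u_j)\le D(u_0)+1\le R+2\qquad\text{for }1\le j\le7 .
\end{equation}

If $A(e)$ has at most one branch vertex, then for $a=0$ or $a=4$ there is none among $u_a,\dots,u_{a+3}$. Lemma~\ref{swap} gives
\[
R\le D(u_{a+4})<D(u_{a+3})<D(u_{a+2})<D(u_{a+1}).
\]
Thus $D(u_{a+1})\ge R+3$, contrary to~\eqref{window}. \qed
\end{proof}

\subsection{Tree Nash Equilibria and Price of Anarchy}
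\label{trees}

\begin{theorem}
\label{main}
If $\alpha>15$, then all equilibrium graphs of the max-distance network creation game are trees.
\end{theorem}

\begin{proof}
Suppose that $G$ has $m\ge1$ non-tree edges. The graph $K$ is a tree with $m$ edges added, so
\[
\sum_{v\in V(K)}\bigl(\deg_K(v)-2\bigr)=2|E(K)|-2|V(K)|=2m-2 .
\]
In $K$, the root has degree at least $1$. Every other vertex has degree at least $2$, because it has an edge to its parent and also a non-tree edge or an edge to a child. By Lemmas~\ref{directed} and~\ref{two}, at least $2m$ vertices have degree at least $3$. The sum is therefore at least $2m-1$, a contradiction. \qed
\end{proof}

Wang~\cite{wang} showed that the price of anarchy is less than $3$ whenever all equilibria are trees. For completeness, we give a shortened form of that argument in our range.

\begin{corollary}
\label{poa}
If $\alpha>15$, then the max-distance network creation game has price of anarchy less than $3$.
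\end{corollary}

\begin{proof}
Every vertex $v$ satisfies $D(v)\le R+1+\alpha$, since otherwise it would buy an edge to $r$. By Theorem~\ref{main}, $G$ is a tree, so its diameter is at least $2R-1$. Hence $R\le\alpha+2$, and $D(v)\le2\alpha+3$ for all $v$. Using $D(r)\le n-1$ for the root, the social cost is at most $(n-1)(3\alpha+4)$.

On the other hand, every connected graph has social cost at least $(n-1)(\alpha+2)$. This is immediate if at most one vertex has usage cost $1$. Otherwise there are at least $2n-3$ edges, and the social cost is at least $(2n-3)\alpha+n\ge(n-1)(\alpha+2)$. The price of anarchy is thus at most $(3\alpha+4)/(\alpha+2)<3$. \qed
\end{proof}

\section{Conclusion}

We have shown that, for $\alpha>15$, a local argument above each non-tree edge and one degree count rule out cycles in max-distance equilibria. The constant was chosen to keep the proof short, and we do not claim that it is optimal.

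It cannot be lowered below $3$. Take $1\le\alpha\le3$ and a cycle of length $7$ in which every vertex buys the edge to its successor, at total cost $\alpha+3$. An agent that buys nothing pays $6$. An agent that buys one edge has at most five other vertices within distance $2$, and so pays at least $\alpha+3$. An agent that buys more pays at least $\min\{2\alpha+2,\,5\alpha+1\}\ge\alpha+3$. So this cycle is an equilibrium graph. The exact threshold therefore lies between $3$ and $15$, and we leave its value open.

\begin{thebibliography}{9}

\bibitem{bilo}
Bil\`o, D., Lenzner, P.: On the tree conjecture for the network creation game. In: STACS 2018, LIPIcs 96, article 14 (2018). arXiv:1710.01782

\bibitem{demaine}
Demaine, E.D., Hajiaghayi, M., Mahini, H., Zadimoghaddam, M.: The price of anarchy in network creation games. ACM Transactions on Algorithms 8(2), article 13 (2012). Conference version in PODC 2007

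\bibitem{dippel}
Dippel, J., Vetta, A.: One $n$ remains to settle the tree conjecture. In: STACS 2024, LIPIcs 289, article 28 (2024). arXiv:2310.08663

\bibitem{fabrikant}
Fabrikant, A., Luthra, A., Maneva, E., Papadimitriou, C.H., Shenker, S.: On a network creation game. In: PODC 2003, pp. 347--351 (2003)

\bibitem{mihalak}
Mihal\'ak, M., Schlegel, J.C.: The price of anarchy in network creation games is (mostly) constant. Theory of Computing Systems 53(1), 53--72 (2013). Conference version in SAGT 2010

\bibitem{schlegel}
Schlegel, C.: The price of anarchy in the max-distance network creation game is not constant. arXiv:2609.17395 (2026)

\bibitem{wang}
Wang, Q.: On tree equilibria in max-distance network creation games. In: SAGT 2022, pp. 293--310 (2022). arXiv:2106.15961

\end{thebibliography}

\end{document}
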